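\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\def\N{\mathbb N}
\def\S{\mathcal S}
\def\E{{\bf E}}
\def\x{{\mathbf{x}}}
\def\NCD{\operatorname{NCD}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Limits of clustering processes by compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of grouping time series by the distributions that generated them is considered, for algorithms that compare samples with a data compressor. Ryabko (2010) proved that all stationary ergodic processes can be clustered consistently when the number of clusters is known, and suggested that compression-based distances might achieve the same generality. We show that the normalized compression distance does not. For every normal compressor, for both Lempel--Ziv codes and for the universal mixture of Markov models, independent samples of generic processes fall, at infinitely many lengths, into sharply separated groups that are random and independent of the true clusters. For compressors that are normal in the original sense of Cilibrasi and Vit\'anyi, the failure persists for mixing processes at all large lengths: the smaller the redundancy of the compressor, the faster the counterexample mixes. If the samples may have unrelated lengths, as in the original definition of consistency, then no compressor with a limiting rate on coin flips is consistent. On the other hand, under any prescribed bound on the disparity of the lengths we construct a consistent universal code.
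\end{abstract}

\section{Introduction}
Suppose that several time series are observed, and that we wish to group together those that have the same distribution. An algorithm is called consistent if it finds this grouping as the series get longer. This notion was introduced by Ryabko \cite{R10}, who showed that a farthest-point algorithm, given the number of clusters, is consistent for all stationary ergodic processes. The algorithm uses an estimate of the distributional distance, which is a weighted sum of differences of word frequencies.

In applications it is common to compare sequences with a compressor instead. If $C(x)$ is the length of the compressed version of $x$, the normalized compression distance of \cite{CV05} is
\begin{equation}\label{eq:ncd}
 \NCD(x,y)=\frac{C(xy)-\min\{C(x),C(y)\}}{\max\{C(x),C(y)\}}.
\end{equation}
Its theory rests on four axioms, which define the so-called normal compressors. Both the introduction and the conclusion of \cite{R10} propose replacing the distributional distance by distances of this kind, as a direction that could keep the generality of the consistency theorem. The proposal is natural, since a universal code learns enough about every stationary ergodic process to compress it to its entropy. In this work we examine how far it can be carried out.

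Our main observation is that a compressor gains from seeing two independent samples together only to the extent that it has not finished learning from each of them. What distinguishes two distributions is the frequency of some fixed word, and this is soon learned. What remains to be learned at length $n$ are long and rare words. Such words can be planted in any process at an arbitrarily small cost in the distributional distance, and they need not have anything to do with the clusters.

Earlier consistency results for clustering general ergodic processes use frequencies \cite{R10,KRMP16} or binary classifiers \cite{RM12}. Compressors have been analysed for related problems, with restrictions on the memory of the sources. Classification by universal codes goes back to \cite{Z88}. The cross-parsing estimate of the divergence rate is consistent for Markov chains \cite{ZM93} and under decoupling conditions \cite{BGPR}, and the homogeneity test of \cite{RA06} concerns Markov sources. On the negative side, divergence rates between ergodic processes can be badly behaved \cite{S93a}, and a bounded window is known to distort~(\ref{eq:ncd}) in practice \cite{CAO05}. It is also easy to see that Kolmogorov complexity finds almost nothing in common between independent samples of a computable distribution. None of this excludes that some compressor makes~(\ref{eq:ncd}) consistent, and we know of no earlier result that does. Our proofs borrow the use of rare long words against a code from Shields \cite{S93b}, and the category method from Parthasarathy \cite{P61}. The link between a shared vocabulary, the quantity $C(x)+C(y)-C(xy)$ and redundancy appears in the work of D\k{e}bowski \cite{D11}.

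We prove four results. Dependent samples can trivially be close in~(\ref{eq:ncd}) without having the same distribution, so in all the counterexamples the samples are {\em independent}. They are also binary, and the number of clusters is known.

First, for every normal compressor, for LZ77, LZ78 and the universal mixture of Markov models, the failure is generic and complete (Theorem~\ref{th:gen}). Along a sequence of sample lengths, the matrix of distances converges to that of a perfectly separated clustering in which every sample has chosen its cluster at random.

Second, mixing does not help (Theorem~\ref{th:mix}). For every compressor that is normal in the sense of \cite{CV05} there are $\beta$-mixing processes of positive entropy that are clustered incorrectly at all large lengths. Their mixing coefficient at a lag of order $\log n$ is essentially bounded by the redundancy per letter of the compressor on $n$ coin flips. Thus, if the total redundancy is $O(n^{1-\delta})$, the compressor fails on exponentially mixing processes. For LZ77 we give an example with polynomial mixing.

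These two results use samples of equal length, while the definition in \cite{R10} allows the lengths to be unrelated. Our third result is that, under that definition, {\em every} universal code is inconsistent, as is every compressor that has a limiting rate on coin flips (Theorem~\ref{th:all}). Finally, we show that the hypotheses cannot simply be dropped (Theorem~\ref{th:pos}). If the longest sample is bounded by any prescribed function of the shortest, then a consistent universal code exists. Up to sublinear terms it satisfies all the axioms of normality except one, namely that a repetition costs nothing.

\section{Preliminaries}
All words and processes are binary, and logarithms are to base 2. A {\em factor} of a word is a block of its consecutive letters. We write $\xi_{1..n}$ for $n$ independent fair coin flips. Let $\S$ be the set of stationary distributions, with the distributional distance
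$$
 d(\rho,\rho')=\sum_{l\ge1}2^{-l}\sum_{v\in\{0,1\}^l}|\rho(v)-\rho'(v)|.
$$
This is a compact metric space. The estimate $\hat d(x,y)\le 2$ is obtained by replacing the probabilities with frequencies in $x$ and $y$. The coefficient $\beta(g)$ of a stationary process is the total variation distance between the joint distribution of $(X_t)_{t\le0}$ and $(X_t)_{t\ge g}$ and the product of their distributions. It dominates the $\alpha$-mixing coefficient used in \cite{R10}.

\begin{definition}[compressor]
A compressor is a non-negative function $C$ on words such that $\sum_{|x|=n}2^{-C(x)}\le1$ for every $n$, and $C(x)\le B(|x|+1)$ for some constant $B$. It is universal if, for every stationary ergodic process, $\limsup C(X_{1..n})/n$ is a.s.\ at most the entropy rate.
\end{definition}
The first condition implies that $e(n):=\E C(\xi_{1..n})\ge n$ and that
\begin{equation}\label{eq:kraft}
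 P(C(\xi_{1..n})<n-t)\le2^{-t}.
\end{equation}
Define the saving $J(x,y):=C(x)+C(y)-C(xy)$, so that
$$\NCD(x,y)=1-J(x,y)/\max\{C(x),C(y)\}.$$
The expected saving on two independent sequences of $2^j$ coin flips is $\Delta_j:=2e(2^j)-e(2^{j+1})$. Observe that
\begin{equation}\label{eq:tele}
 2^{-j-1}\Delta_j=2^{-j}e(2^j)-2^{-j-1}e(2^{j+1}),
\end{equation}
so the partial sums of $\sum_j2^{-j}\Delta_j$ are bounded.

\begin{definition}[normal compressor]
A compressor is normal if there is a non-decreasing function $s(n)=o(n)$, called the slack, such that for all words $x,y,w$ of length at most $n$
\begin{align*}
 |C(xx)-C(x)|&\le s(n) &&\text{(idempotency),}\\
 C(x)&\le C(xy)+s(n) &&\text{(monotonicity),}\\
 |C(xy)-C(yx)|&\le s(n) &&\text{(symmetry),}\\
 C(xy)+C(w)&\le C(xw)+C(yw)+s(n) &&\text{(distributivity).}
\end{align*}
\end{definition}
In \cite{CV05} the slack is $O(\log n)$, so the class just defined is wider. The axioms mention only the repetition of a whole word, but they force the compressor to notice every long common factor.

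\begin{lemma}[common factors]\label{th:norm}
Let $C$ be normal, and let all the words below have length at most $n$.
\begin{itemize}
\item[(a)] If $x,y$ are factors of $x',y'$ respectively, then $-s(n)\le J(x,y)\le J(x',y')+O(s(4n))$.
\item[(b)] If $W=w_1\dots w_M$, $M\ge1$, and each $w_i$ is a factor of $x$, then $C(W)\le C(x)+O(Ms(4n))$.
\item[(c)] If each $w_i$ is also a factor of $y$, then $J(x,y)\ge C(W)-O(Ms(4n))$.
\item[(d)] For fixed $p$, we have $C(v)=o(n)$ uniformly over the factors $v$ of $p$-periodic sequences.
\end{itemize}
The constants in (a)--(c) are absolute.
\end{lemma}
\begin{proof}
Write $C(y|x):=C(xy)-C(x)$, and let $\lesssim$ denote inequality up to $O(s(4n))$. Distributivity with $w$ empty gives $C(xy)\le C(x)+C(y)+s(n)$, which is the first inequality in (a). Distributivity and symmetry give
\begin{equation}\label{eq:tri}
 C(y|x)\lesssim C(w|x)+C(y|w).
\end{equation}
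For any words $u,v$ with $|uv|\le2n$, the first three axioms give
\begin{gather*}
 C(uvu)\lesssim C(uvuv)\lesssim C(uv),\\
 C(uvv)\lesssim C(vuv)\lesssim C(vuvu)\lesssim C(vu)\lesssim C(uv).
\end{gather*}
That is, $C(u|uv)\lesssim0$ and $C(v|uv)\lesssim0$. A factor is a suffix of a prefix, so by~(\ref{eq:tri})
\begin{equation}\label{eq:free}
 C(w|u)\lesssim0\quad\text{if $w$ is a factor of $u$ and $|u|\le2n$.}
\end{equation}
Hence $C(y|x')\lesssim C(x|x')+C(y|x)\lesssim C(y|x)$, which means $J(x,y)\lesssim J(x',y)$. By symmetry the same holds in the second argument, proving (a).

Next, $C(W|x)=\sum_iC(w_i|xw_1\dots w_{i-1})\le O(Ms(4n))$ by~(\ref{eq:free}). Since $C(W)\lesssim C(xW)=C(x)+C(W|x)$, we get (b). For (c), use~(\ref{eq:tri}) and symmetry:
$$
 C(y|x)\lesssim C(W|x)+C(y|W)\lesssim C(W|x)+C(W|y)+C(y)-C(W).
$$
Finally, for $n\ge p$ the word $v$ in (d) is a prefix of some $u^{2^i}$ with $|u|=p$ and $2^ip\le2n$. Therefore $C(v)\lesssim C(u)+\sum_{l<i}s(2^lp)=o(n)$.
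\end{proof}

We also consider three specific codes, which we do not assume to be normal.

{\bf LZ77} \cite{LZ76,ZL77}, with an unbounded window. Let $z(x)$ be the least number of phrases into which $x$ can be cut so that each phrase, without its last letter, is empty or has an occurrence that starts earlier. Put $C(x)=z(x)(2\lceil\log|x|\rceil+1)$. Clearly $z(xy)\le z(x)+z(y)$. The leftmost occurrence of any factor contains the last letter of some phrase. Hence, if $x$ has length $n$ and has $F$ different factors of length $l$, then
\begin{equation}\label{eq:lz}
 \frac Fl\le z(x)\le\frac n{\log n}\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big),
\end{equation}
where the upper bound is from \cite{LZ76}.

{\bf LZ78} \cite{ZL78}. The word is cut from left to right, each phrase being the shortest word that has not yet been a phrase; the last phrase may be incomplete. If there are $t$ phrases, then $C(x)=\sum_{i\le t}(\lceil\log i\rceil+1)\sim t\log t$.

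{\bf The Markov mixture} \cite{BR88}. Here $C=-\log\sum_{l\ge0}\omega_lQ_l$, where the weights $\omega_l>0$ sum to 1 and $Q_l$ is the Krichevsky--Trofimov measure of order $l$ \cite{KT81}. The quantity $-\log Q_l(x)$ consists of one bit for each of the first $l$ letters and a non-negative cost for each context of length $l$. A context that is followed $t_0$ times by 0 and $t_1$ times by 1, with $t=t_0+t_1\ge1$, costs
\begin{equation}\label{eq:kt}
 t\,h(t_0/t)+\tfrac12\log t+O(1),
\end{equation}
where $h$ is the binary entropy and the constant is absolute.

\section{Main results}
There are $N$ samples $\x_1,\dots,\x_N$, of lengths $n_1,\dots,n_N$, whose joint distribution is stationary ergodic. The target clustering groups them by their distributions, and the number $k$ of clusters is given. Following \cite{R10}, an algorithm is {\em weakly consistent} if, for every such joint distribution, the probability that it outputs the target clustering tends to 1 as $\min_in_i\to\infty$. It is {\em strongly consistent} if a.s.\ it outputs the target clustering whenever $\min_in_i$ is large enough.

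By {\em the NCD algorithm} we mean Algorithm~1 of \cite{R10} with the distance~(\ref{eq:ncd}). Its first centre is $\x_1$. Each of the other $k-1$ centres is the remaining sample that is farthest from the set of centres already chosen, ties going to the smallest index. Every other sample then joins its nearest centre. To make the distance symmetric, we concatenate two samples with the shorter one first, or in the order of their indices if the lengths are equal.

The algorithm is correct if all the distances within clusters are smaller than all the distances between clusters. We need a partial converse.

\begin{lemma}[four samples]\label{th:four}
If the NCD algorithm, given $x,y,u,v$ in this order and $k=3$, outputs $\{x,y\},\{u\},\{v\}$, then $\NCD(x,y)<\NCD(u,v)$.
\end{lemma}
\begin{proof}
The centres must be $x,u,v$, and $x$ must be a nearest centre to $y$. When the last centre was chosen, $y$ was thus at distance $\NCD(x,y)$ from the first two centres. The chosen sample was strictly farther from them, since $y$ has a smaller index, and its distance from them was at most $\NCD(u,v)$.
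\end{proof}

\subsection{Generic processes}
In this subsection $C$ is a normal compressor, LZ77, the Markov mixture, or LZ78. Put $\theta=0$ in the first three cases and $\theta=\sqrt2-1$ in the last one. Let $\chi(a,b)=\theta$ if $a=b$, and $\chi(a,b)=1$ otherwise.

We first show that, on a periodic background, a short ``mark'' determines all the code lengths. Given $p$ and $n$, let $E(W)$ be the set of words of length $n$ obtained from a factor of a $p$-periodic sequence by overwriting $|W|$ consecutive letters with $W$.

\begin{proposition}[marks]\label{th:marks}
For all $p,q\in\N$ and $\epsilon>0$ there are arbitrarily large $m$, words $W_1,\dots,W_q$ of length $m$, and $c>0$ such that, with $n=p\lceil1/\epsilon\rceil m$,
$$
 |C(x)/c-1|\le\epsilon\quad\text{and}\quad|C(xy)/c-1-\chi(a,b)|\le\epsilon
$$
for all $a,b\le q$, $x\in E(W_a)$ and $y\in E(W_b)$.
\end{proposition}
\begin{proof}
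The ratio $n/m$ is fixed throughout. The word $xy$ consists of six stretches: two marks and four pieces $v_1,\dots,v_4$ of background, possibly empty.

{\em Normal compressors.} The word $W_aW_b$ is a concatenation of two factors of $xy$, and $xy$ is a concatenation of six factors of $W_aW_bv_1v_2v_3v_4$. By Lemma~\ref{th:norm}(a,b,d), we have $C(xy)=C(W_aW_b)+o(m)$, uniformly in the words. Similarly, $C(x)=C(W_a)+o(m)$. Also $C(W_aW_a)=C(W_a)+o(m)$ by idempotency. It is therefore enough, for a given $\delta>0$, to find marks whose code lengths are at least $m/2$ and within $\delta m$ of each other, and such that $|J(W_a,W_b)|\le\delta m$ for $a\ne b$.

By~(\ref{eq:tele}), $\liminf_j2^{-j}\Delta_j\le0$. Since $J\ge-s(m)$, there is a sequence of lengths $m=2^j$ along which $J(W,W')/m\to0$ in probability, for independent uniform words $W,W'$. Draw a large fixed number of such words. With probability tending to 1, all their pairwise savings are at most $\delta m$ in absolute value and, by~(\ref{eq:kraft}), all their code lengths lie in $[m/2,2Bm]$. By the pigeonhole principle, $q$ of these code lengths are within $\delta m$ of each other.

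{\em LZ77.} Cut $q$ disjoint marks of length $m=\lfloor2^l/q\rfloor$ out of a de Bruijn sequence of order $l$, and let $l\to\infty$. All their factors of length $l\sim\log m$ are different. A piece of background needs at most $p+1$ phrases, and a second copy of a mark needs one. By~(\ref{eq:lz}), $z(x)\sim m/\log m$, while $z(xy)\sim m/\log m$ if $a=b$ and $z(xy)\sim2m/\log m$ otherwise.

For the remaining two codes the marks are themselves periodic. Take a large $L>p$ and words $w_1,\dots,w_q$ of length $L$ whose $qL$ cyclic factors of length $\lceil3\log L\rceil$ are all different. Random words have this property with probability at least $1-q^2/L$. Put $W_a=w_a^{m/L}$, and let $m\to\infty$ through multiples of $L$.

Let $u$ stand for $x$ or $xy$, and let $g\in\{1,2\}$ be the number of different marks in $u$. Let $\mathcal P$ be the set of all shifts of the one-sided periodic sequences from which the stretches of $u$ are cut. It consists of $g$ shift orbits of size $L$ and at most two orbits of size at most $p$. Different members of $\mathcal P$ differ within their first $l_0:=\lceil3\log L\rceil+p$ letters. Indeed, a $p$-periodic factor of a mark of length $l_0$ would contain two equal factors of length $\lceil3\log L\rceil$ at distance $p<L$; the other cases are immediate.

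{\em The Markov mixture.} Consider the order $l_0$. All but at most $6l_0$ letters of $u$ lie in one stretch together with their context. These letters have at most $gL+2p$ different contexts, and each of them is determined by its context. By~(\ref{eq:kt}), each exceptional letter adds $O(\log n)$ to the cost. So $C(u)\le(gL/2+O(l_0))\log n$ for large $m$, with an absolute constant.

For a lower bound use $C(u)\ge\min_l(-\log Q_l(u))$. An order $l>m/2$ costs at least $m/2$ bits. If $l\le m/2$, then each of the $gL$ phases of the marks provides a context and a next letter that occur together at least $m/(2L)-1$ times. If these $gL$ contexts are different, they cost at least $(gL/2-o(1))\log n$. If two phases have the same context, advance both until their next letters differ. This gives a context that is followed by each letter at least $m/(2L)-1$ times, and its cost is linear in $m$. Thus $C(u)=(gL/2+O(l_0))\log n$. Since $l_0/L\to0$, we can take $c=(L/2)\log n$ with $L$ large.

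{\em LZ78.} In this part constants may depend on $L$ and $p$. The complete phrases are different, and their set contains every non-empty prefix of each of its members. In particular, every phrase has length $O(\sqrt n)$. Call a phrase regular if it is complete, is longer than $l_0$ and lies in one stretch. All but $O(1)$ phrases are regular. A regular phrase is a prefix of exactly one $\sigma\in\mathcal P$, which we call its type.

The complete phrases that are prefixes of $\sigma$ have lengths $1,2,\dots,t_\sigma$ for some $t_\sigma\ge0$. With $O(1)$ exceptions, a phrase of type $\sigma$ and length $i$ is followed by a phrase of type $T^i\sigma$, where $T$ is the shift. Hence, for an orbit $o$ and $\tau\in o$,
$$
 t_\tau=\sum_{\sigma\in o}\#\{i\le t_\sigma:T^i\sigma=\tau\}+O(1)=\frac1{|o|}\sum_{\sigma\in o}t_\sigma+O(1).
$$
So the numbers $t_\sigma$, $\sigma\in o$, are within $O(1)$ of their mean $t_o$. The total length $n_o$ of the stretches that belong to $o$ is then $|o|t_o^2/2+O(\sqrt n)$, and the number of phrases is
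$$
 \sum_o|o|t_o+O(1)=\sum_o\sqrt{2|o|n_o}+O(n^{1/4}).
$$
The marks contribute $\sqrt{2Lm}$ to this sum if $u=x$. If $u=xy$, they contribute $\sqrt2$ times as much for $a=b$, and twice as much for $a\ne b$. The backgrounds contribute at most $2\sqrt{2pn}$, which is an arbitrarily small fraction of $\sqrt{2Lm}$ when $L$ is large. In all cases the logarithm of the number of phrases is $(1/2+o(1))\log n$, so we can take $c=\frac12\sqrt{2Lm}\log n$.
\end{proof}

\begin{theorem}[the clusters found are random]\label{th:gen}
Let $C$ be a normal compressor, LZ77, LZ78 or the Markov mixture, and let $k,q\in\N$. There is a dense $G_\delta$ set of tuples $(\rho_1,\dots,\rho_k)\in\S^k$, consisting of different weakly mixing processes, each of which has the following property.

There are lengths $n(j)\to\infty$ and numbers $c_j>0$ such that, for every $N$ and every assignment of these processes to $N$ independent samples of length $n(j)$,
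$$
 C(\x_i)/c_j\to1,\qquad C(\x_i\x_{i'})/c_j\to1+\chi(a_i,a_{i'}),\qquad \NCD(\x_i,\x_{i'})\to\chi(a_i,a_{i'})
$$
in distribution, jointly over all $i\ne i'$. Here $a_1,\dots,a_N$ are independent and uniform on $\{1..q\}$, whatever the target clustering is.
\end{theorem}
Weak mixing makes the joint distribution of the samples ergodic, so the distributional distance clusters them consistently by \cite[Theorem~1]{R10}.
\begin{proof}
We use two facts from \cite{P61}, valid for any finite alphabet: the ergodic distributions form a $G_\delta$ set among the stationary ones, and the uniform distributions on periodic orbits are dense. The weakly mixing $\rho$ are those for which $\rho\times\rho$ is ergodic, so they also form a $G_\delta$ set. This set is dense, since it contains the Markov chains of all orders with positive transition probabilities. The tuples with different entries form an open dense set.

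Let $O_j$ be the set of tuples for which there are $n\ge j$, $c>0$ and disjoint sets $E_1,\dots,E_q\subset\{0,1\}^n$ with two properties: $\rho_i(E_a)>(1-1/j)/q$ for all $i$ and $a$; and the inequalities of Proposition~\ref{th:marks} hold with $\epsilon=1/j$ for all $x\in E_a$, $y\in E_b$. This set is open. Every tuple in $\cap_jO_j$ has the stated property, as is seen by labelling each sample with the index of the set $E_a$ that contains it. By the Baire theorem, it remains to show that $O_j$ is dense.

Take $k$ periodic sequences with a common period $p$, and apply Proposition~\ref{th:marks} with $\epsilon<\min\{1/j,1/4\}$. The sets $E(W_a)$ are disjoint, because $C(xx)/c$ cannot be within $\epsilon$ of both $1+\theta$ and 2. In each of the $k$ sequences, for every $t$, overwrite the positions $tn+1,\dots,tn+m$ with $W_{1+(t\bmod q)}$. The new sequence has period $qn$. At least $n-m+1$ of its $qn$ shifts begin with a word from $E(W_a)$, so its uniform shift gives $E(W_a)$ probability greater than $(1-\epsilon)/q$. The new tuple is thus in $O_j$.

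A window of length $l$ meets a mark with probability at most $(m+l)/n$. So each distribution has moved by at most $2\epsilon+4/n$ in the distance $d$, which can be made arbitrarily small.
\end{proof}

The theorem describes the code lengths themselves, so it applies equally to $C(xy)/(C(x)+C(y))$, to $C(xy)-C(x)$ and to $-J(x,y)$. Nor is it specific to the farthest-point algorithm. Take $q=k$, and any algorithm that, given a matrix close enough to a matrix $(\chi(a_i,a_{i'}))$ with exactly $k$ groups, returns these groups. It is inconsistent whenever $1<k<N$. Along the lengths $n(j)$, its probability of success is asymptotically at most $k!\,k^{-N}+k(1-1/k)^N$, where the second term bounds the probability that some label is missing.

\subsection{Mixing processes}
The processes of Theorem~\ref{th:gen} look almost periodic at the relevant lengths. We now turn to mixing processes of positive entropy. When the slack is $O(\log n)$, Lemma~\ref{th:norm}(a) gives $\Delta_j\ge-O(j)$. Then by~(\ref{eq:tele}) the series $\sum_j2^{-j}\Delta_j$ converges absolutely, and $\gamma:=\lim_j2^{-j}e(2^j)$ exists. Put
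$$
 r_j:=2^{-j}e(2^j)-\gamma=\sum_{i\ge j}2^{-i-1}\Delta_i.
$$
For a universal code $\gamma=1$, and $r_j$ is the redundancy per letter on $2^j$ coin flips.

\begin{theorem}[redundancy and mixing]\label{th:mix}
Let $x,y,u,v$ be independent samples of length $n$, where $x,y$ are fair coin flips and $u,v$ have distributions $\mu,\nu$. In each of the following cases $\mu$ and $\nu$ can be chosen stationary, of positive entropy, and different from each other and from the fair coin.
\begin{itemize}
\item[(a)] Let $C$ be normal with slack $O(\log n)$. There is $K\in\N$ such that, for every $\epsilon>0$, there are $\mu,\nu$ with
$$\beta(Kj)=O(|r_j|+j^22^{-j})$$
for which the NCD algorithm errs with probability at least $1-\epsilon$ for all large $n$.
\item[(b)] Let $C$ be LZ77. There are $\mu,\nu$ with $\beta(g)=O(g^{-1}\log g)$ for which the probability of error tends to 1 along a sequence of lengths.
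\end{itemize}
\end{theorem}
\begin{proof}
The idea is to let $\mu$ and $\nu$ quote from the same dictionary, often enough to outweigh the saving on two samples of coin flips.

{\em The processes.} Let $K\in\N$ and integers $M_j\ge0$ be such that the numbers $\eta_j:=KjM_j2^{-j}$ are summable. Setting finitely many $M_j$ to zero, we may assume $\sum_j\eta_j\le1/10$. The dictionary consists of words $W_{j,i}$, $i\le M_j$, of length $Kj$; we call $j$ the level.

For each $j,i$ and $t\in\mathbb Z$, independently, place a Poisson number, with mean $2^{-j}$, of intervals $[t,t+Kj-1]$ carrying the word $W_{j,i}$. The expected number of intervals that cover a given position is $\sum_j\eta_j$. A covered position takes its letter from the covering interval of the highest level; ties go to the earliest start and then to the smallest $i$. The other positions are filled independently, with 1 having probability $1/3$ for $\mu$ and $2/3$ for $\nu$.

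Both processes are stationary, and $\mu(1)<1/2<\nu(1)$. They have positive entropy even conditionally on the intervals. If we delete the intervals that contain both 0 and $g$, then the letters up to time 0 become independent of those from time $g$ on. This changes the process with probability at most $\sum_{j>g/K}\eta_j$. Comparing the joint distribution and each of the two marginals, we obtain
\begin{equation}\label{eq:beta}
 \beta(g)\le3\sum_{j>g/K}\eta_j.
\end{equation}

{\em Common words.} Let $2^{j-1}<n\le2^j$. Call $i$ good if the following holds in each of $u$ and $v$: exactly one interval carrying $W_{j,i}$ meets $[1,n]$; it lies inside $[1,n]$; and it meets no other interval of level $j$ or higher. In this case $W_{j,i}$ is a factor of both samples.

In one sample the first two requirements hold with probability
$$(n-Kj+1)2^{-j}\exp(-(n+Kj-1)2^{-j}),$$
which exceeds $1/4$ for large $j$. These events are independent over $i$ and over the two samples. The expected number of intervals of level $j$ in $[1,n]$ that violate the third requirement is at most $2M_j\sum_{l\ge j}\eta_l=o(M_j)$. Consequently, along any levels for which $M_j\to\infty$, at least $M_j/25$ indices are good with probability tending to 1.

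{\em Proof of (a).} By Lemma~\ref{th:norm}(c), there is a constant $c_1$ such that $J(u,v)\ge C(W)-c_1Mj$ whenever $|W|\le2^j$ and $W$ is a concatenation of $M$ common factors of $u$ and $v$. Put
$$
 K=\lceil c_1\rceil+1,\qquad M_j=\lceil A(\Delta_j^++j^2)/j\rceil,\qquad\text{where }A>400B/\epsilon.
$$
Since $\Delta_j^+\le\Delta_j+O(j)$, we have $\sum_{l\ge j}\eta_l=O(|r_j|+j^22^{-j})$, and~(\ref{eq:beta}) gives the mixing rate.

For a non-empty set $G\subset\{1..M_j\}$, let $W_G$ be the concatenation of the words $W_{j,i}$, $i\in G$, in increasing order. Its length is at most $\eta_j2^j$. By~(\ref{eq:kraft}) and the union bound, uniformly random words satisfy $C(W_G)\ge Kj|G|-M_j-1$ for all $G$, with probability at least $1/2$. Fix such words at each level, and take for $G$ the set of good indices. With probability tending to 1,
$$
 J(u,v)\ge j|G|-M_j-1\ge\frac{jM_j}{50},\quad\text{so that}\quad1-\NCD(u,v)\ge\frac{jM_j}{100Bn}.
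$$

On the other hand, $x$ and $y$ are prefixes of independent sequences of $2^j$ coin flips. By Lemma~\ref{th:norm}(a), for large $j$ we have $\E J(x,y)^+\le\Delta_j+O(j)\le jM_j/A$. With probability at least $1-\epsilon/2$ we thus have $J(x,y)\le2jM_j/(A\epsilon)$, and with probability tending to 1 we have $C(x)\ge n/2$. On these events
$$
 1-\NCD(x,y)\le\frac{4jM_j}{A\epsilon n}<\frac{jM_j}{100Bn}.
$$
Lemma~\ref{th:four} completes the proof of (a).

{\em Proof of (b).} Let $j$ range over the powers of two, and let $n=2^j$. Put $K=12$ and $M_j=\lceil A2^jj^{-2}\log j\rceil$, with $A$ to be chosen; at the other levels $M_j=0$. The mixing rate follows from~(\ref{eq:beta}).

Let $l=j+\lceil3\log j\rceil$. The expected number of factors of $xy$ of length $l$ that repeat an earlier one is at most $(2n)^22^{-l}\le4n/j^3$. So, with probability tending to 1, the word $xy$ has at least $2n(1-1/j)$ different such factors. Then~(\ref{eq:lz}) gives, with an absolute constant $c_2$,
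$$
 1-\NCD(x,y)\le\frac{z(x)+z(y)-z(xy)}{\max\{z(x),z(y)\}}\le\frac{c_2\log j}j.
$$

Choose the dictionary uniformly at random, and cut each word of level $j$ into four quarters of length $3j$. Goodness depends only on the intervals. Given the intervals, the letters of a good word in $v$ are coin flips, each independent of all the earlier letters of $v$. Hence the probability that some quarter of some good word also occurs in $v$ at an earlier position is at most $4M_jn2^{-3j}\le4\cdot2^{-j}$. This is summable, so we can fix a dictionary for which the conditional probability of this event tends to 0.

Outside this event, the occurrence of each good word in $v$ contains at least four phrase ends of an optimal parsing of $v$. Concatenate optimal parsings of $u$ and $v$, and make each of these disjoint occurrences into one phrase, copied from $u$. The other phrases are factors of old ones, and so remain admissible. Each good word removes at least four phrase ends and adds at most two. Hence $z(uv)\le z(u)+z(v)-2M_j/25$ with probability tending to 1. A phrase costs $2j+1$ bits in $u$ or $v$ and $2j+3$ bits in $uv$, and $z(u),z(v)\le2n/j$ for large $j$. Therefore
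$$
 1-\NCD(u,v)\ge\frac{jM_j}{25n}-\frac2j\ge\frac{A\log j}{25j}-\frac2j.
$$
Take $A=25(c_2+1)$ and apply Lemma~\ref{th:four}.
\end{proof}

The coefficient $\beta$ of a tuple of independent processes is at most the sum of their coefficients, so the joint distribution of the four samples mixes at the same rate. By \cite[Theorem~2]{R10}, the distributional distance clusters these samples even without knowing $k$.

\medskip\noindent{\bf Compression--consistency trade-off.} Part (a) is a lower bound on redundancy. Suppose that a universal normal compressor with logarithmic slack is consistent for all processes with $\beta(g)=O(g^{-a})$, for some $a>0$. Then
$$\limsup_{n\to\infty}\,(e(n)-n)\frac{(\log n)^a}n=\infty.$$
If it is consistent just for exponentially mixing processes, then $e(n)-n\ge n^{1-o(1)}$ along a subsequence. For comparison, the Markov mixture is universal with $e(n)-n=O(\log n)$.

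\subsection{Arbitrary compressors}
So far the samples had equal lengths, and we used the ability of the compressor to exploit repetitions. When the lengths are unrestricted, almost nothing has to be assumed. We rely on the following theorem of \cite{R10d}: there is no test that, given independent samples of length $n$ of two binary $B$-processes, decides whether the processes are equal with probability of error tending to 0 for every such pair. The $B$-processes belong to the class $\mathcal M$ of processes that are mixing in the sense of ergodic theory, so no such test exists for $\mathcal M$ either.

\begin{theorem}[no compressor is consistent]\label{th:all}
Let $C$ be a compressor such that $C(\xi_{1..n})/n$ converges in probability to a constant. Then the NCD algorithm is not weakly consistent, even for four independent samples of processes in $\mathcal M$ and $k=3$.
\end{theorem}
By~(\ref{eq:kraft}), the hypothesis holds for every universal code, and for every compressor with $C(x)\le|x|+o(|x|)$.
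\begin{proof}
The idea is that a very long sample forces the algorithm to compare distances with the number 1, and that this comparison would be a test of equality.

Let $\gamma\ge1$ be the limit in the statement. For a fixed word $w$, the word $w\xi_{1..m}$ is distributed as a sequence of coin flips conditioned on an event of probability $2^{-|w|}$. Hence $C(w\xi_{1..m})/m\to\gamma$, and
\begin{equation}\label{eq:one}
 \NCD(w,\xi_{1..m})\to1\quad\text{in probability as }m\to\infty.
\end{equation}

Suppose that the algorithm is consistent. Independent processes from $\mathcal M$ are jointly ergodic. By Lemma~\ref{th:four}, for any three different $\rho,\mu,\nu\in\mathcal M$ and independent samples $x,y\sim\rho$, $u\sim\mu$, $v\sim\nu$,
\begin{equation}\label{eq:sep}
 P(\NCD(x,y)<\NCD(u,v))\to1
\end{equation}
as the least of the four lengths tends to infinity.

Let $\lambda$ be the fair coin and $\lambda'$ a biased coin. Apply~(\ref{eq:sep}) with $\mu=\lambda'$, $\nu=\lambda$ and lengths $n,n,n,m$. Letting first $m$ and then $n$ tend to infinity, we get from~(\ref{eq:one}) that $P(\NCD(x,y)\le1)\to1$ for samples of length $n$ of any $\rho\notin\{\lambda,\lambda'\}$. In the same way, $\rho=\lambda$ and lengths $n,m,n,n$ give $P(\NCD(u,v)\ge1)\to1$ for all $\mu\ne\nu$ other than $\lambda$.

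It remains to deal with ties and with the exceptional processes. If $P(\NCD(x,y)=1)\to0$ for every $\rho\notin\{\lambda,\lambda'\}$, then declaring equality when $\NCD<1$ is a consistent test on $\mathcal M\setminus\{\lambda,\lambda'\}$. Otherwise there are $\rho_0$ and $\delta>0$ for which this probability is at least $\delta$ at infinitely many lengths. Use $\rho_0$ and these lengths for $x,y$ in~(\ref{eq:sep}). By independence, $\delta P(\NCD(u,v)\le1)\to0$ for all $\mu\ne\nu$ other than $\rho_0$. Then declaring equality when $\NCD\le1$ is a consistent test on $\mathcal M\setminus\{\lambda,\lambda',\rho_0\}$.

In either case there are at most three exceptions. Choose an interval $[a,a+b]\subset(0,1)$, $b>0$, that does not contain the mean of any of them. Given a process $X$, let the letters $Y_t$ be conditionally independent, with $P(Y_t=1|X)=a+bX_t$. This map sends $\mathcal M$ into $\mathcal M$ and avoids the exceptions. It is one-to-one on distributions, because $\E\prod_{t\in G}(Y_t-a)=b^{|G|}\E\prod_{t\in G}X_t$ for every finite set $G$. Applying it independently to both samples gives a randomized test that is consistent on all of $\mathcal M$. Taking the more probable answer given the data makes the test deterministic and at most doubles its error. This contradicts the theorem of \cite{R10d}.
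\end{proof}

The next result shows that Theorem~\ref{th:all} needs unrestricted lengths, and that idempotency cannot be removed from the axioms in Theorem~\ref{th:gen}.

\begin{theorem}[a consistent code for related lengths]\label{th:pos}
For every function $f:\N\to\N$ there is a universal compressor for which the NCD algorithm is strongly consistent over the lengths with $\max_in_i\le f(\min_in_i)$. It satisfies monotonicity, symmetry and distributivity with slack $o(n)$.
\end{theorem}
\begin{proof}
We may assume that $f$ is increasing and $f(n)\ge n^2$. Let $\kappa(n)$ be a non-decreasing sequence of positive integers that tends to infinity so slowly that $\kappa(2f(n))\le\kappa(n)+1$ and $4^{\kappa(n)}\le n$ for large $n$.

Let $H_l(w)$ be the entropy of the empirical distribution of the cyclic factors of $w$ of length $l$. These distributions are the marginals of a stationary process. Hence $h_l:=H_l/l$ satisfies $0\le h_l-h_{l+1}\le1/l$ and $h_l\ge H_l-H_{l-1}$. For a long word $w$, put $l=\kappa(|w|)$, and let $V(w)$ be the value of $\hat d$ between the first $l$ letters of $w$ and its second half. Define
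$$
 C_0(w)=|w|\,(h_l(w)+l^{-1/3}),\qquad C(w)=C_0(w)\,(1+l^{-1/3}V(w)).
$$
For the finitely many short words put $C(w)=|w|$.

For $|w|=n$, the number $2^{-n(H_l-H_{l-1})}$ is the product of the empirical transition probabilities of order $l-1$ along the cyclic word $w$. There are at most $(n+1)^{2^l}$ empirical transition matrices, and for each of them these products sum over $w$ to at most $2^l$. Thus, for large $n$,
$$\sum_{|w|=n}2^{-C(w)}\le2^l(n+1)^{2^l}2^{-nl^{-1/3}}\le1,$$
and $C$ is a compressor. It is universal, since $h_l\le h_i$ for $l\ge i$, while for each fixed $i$ the value $H_i(X_{1..n})$ converges a.s.\ to the entropy of $X_{1..i}$.

Now let $n\le|x|\le|y|\le f(n)$ and $l=\kappa(n)$. The values of $\kappa$ at $|x|$, $|y|$ and $|xy|$ are $l$ or $l+1$. The empirical distribution for $xy$ is within $2l/|xy|$, in total variation, of the length-weighted mixture of those for $x$ and $y$. Their entropies therefore differ by $O(1)$, and the entropy of the mixture is within 1 of the weighted mean of the two entropies. It follows that
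\begin{equation}\label{eq:add}
 C_0(xy)=\Sigma+O(|xy|/l)=\Sigma\,(1+O(l^{-2/3})),\qquad\Sigma:=C_0(x)+C_0(y).
\end{equation}

Let $x,y$ be samples of stationary ergodic processes $\rho,\rho'$. The first $\kappa(|xy|)$ letters of $xy$ form a prefix of $x$. The second half of $xy$ is a suffix of $y$ of length at least $\lfloor|y|/2\rfloor$. By the ergodic theorem, $V(x)\to0$, $V(y)\to0$ and $V(xy)\to d(\rho,\rho')$ a.s.\ as $n\to\infty$, uniformly in the admissible lengths. With~(\ref{eq:add}) this gives
$$
 l^{1/3}(\NCD(x,y)-1)=\frac{\Sigma}{\max\{C(x),C(y)\}}\,(d(\rho,\rho')+o(1)).
$$
The fraction lies between $1-o(1)$ and 2. Taking $n=\min_in_i$, we see that a.s., from some $n$ on, all the distances within clusters are smaller than all the distances between clusters.

Finally, $C(xy)=C(x)+C(y)+o(|xy|)$ uniformly over all words. Indeed, $C(w)-C_0(w)=o(|w|)$, and~(\ref{eq:add}) applies, in either order, when both words have length at least $|xy|^{1/2}$. If one word is shorter than that, then its code length is $o(|xy|)$, and removing it changes the cyclic block entropies by $O(1)$. Additivity up to $o(|xy|)$ implies the three axioms.
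\end{proof}

This code is not a practical proposal, since it obtains its consistency by computing the distributional distance. Its role is to show where the negative results end.

\section{Conclusion}
We have shown that the consistency theorem of \cite{R10} does not extend to the normalized compression distance. In the original formulation it fails for every universal code. For samples of equal length it can be rescued, but not by a normal compressor, by either Lempel--Ziv code or by the Markov mixture. The obstacle is the ability to exploit repetition, which is the very property on which the distance was designed to rely.

We do not know whether the mixing rates in Theorem~\ref{th:mix} are the best possible. In particular, it remains open whether LZ77 is consistent for independent samples of equal length when the coefficients $\beta(g)$ are summable.

Another direction concerns methods that use a compressor differently. Our results are about the code lengths of whole samples and of their pairwise concatenations. They do not cover cross parsing, or schemes that cut the samples into many blocks and interleave them. It would be interesting to know whether some scheme of the latter kind is consistent with every universal code.

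\end{document}
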